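# THE EXACT NUMBER OF SOURCES GENERICALLY IDENTIFIABLE FROM THE COMPLEX QUADRICOVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, for every number $J\geqslant2$ of sensors, the largest number $R$ of sources for which the circular fourth-order cumulant of a generic complex mixture has a unique decomposition. For $J\geqslant5$, generic uniqueness holds if and only if $R<J^2(J+1)^2/(8J-4)$. For $J=2,3,4$ the largest values are $2,5,13$. The main step shows that $\mathbb P^{J-1}\times\mathbb P^{J-1}$, embedded in bidegree $(2,2)$, has no defective secant variety when $J\geqslant5$, which is a case of a conjecture of Abo and Brambilla. The proofs need no computer calculations. The results concern uniqueness, and do not provide an efficient algorithm.

## 1. INTRODUCTION

Consider the Independent Component Analysis model

$$Y=\mathbf MX+N,\tag{1}$$

where $\mathbf M\in\mathbb C^{J\times R}$ has columns $M_r$, the sources are independent with kurtoses $\kappa_r\neq0$, and $N$ is independent Gaussian noise. The quadricovariance $\mathcal C^Y=\mathrm{Cum}\{Y,Y^*,Y^*,Y\}$ has entries

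$$c^Y_{ijkl}=\sum_{r=1}^R\kappa_r\,m_{ir}m_{jr}^*m_{kr}^*m_{lr}.\tag{2}$$

We call (2) *unique* if every such decomposition of $\mathcal C^Y$ with at most $R$ terms consists of the same terms. A property is *generic* if it holds for almost all $\mathbf M$ and $\kappa_r$.

De Lathauwer, De Moor, Vandewalle and Cardoso [1] (see also [2]) compute (2) by simultaneous diagonalization, with stated bounds of about $J^2/\sqrt2$ sources. Their third algorithm, a simultaneous off-diagonalization, applies in principle to any $R$. Its uniqueness is argued heuristically from a table of generic ranks for the real model. For that model, generic rank and subgeneric uniqueness are settled in [3, 4]. We settle the complex model.

The tensor $\mathcal C^Y$ has $D_J=J^2(J+1)^2/4$ real parameters, and each term has $2J-1$. Write

$$D_J=r_J(2J-1)+\varepsilon_J,\qquad0\leqslant\varepsilon_J<2J-1.\tag{3}$$

Since $64D_J\equiv9\pmod{2J-1}$, we have $\varepsilon_J>0$ for $J\geqslant6$. We show that generic uniqueness holds exactly up to $R_{\max}=r_J$ for $J\geqslant6$. The smaller cases are listed in Table 1.

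| $J$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| Bound stated for Alg. 1 of [1] | 2 | 4 | 9 | 14 | 21 | 30 | 40 | 51 | 64 |
| Uniqueness by [8] | – | 1 | 6 | 15 | 28 | 46 | 70 | 101 | 139 |
| $R_{\max}$ | 2 | 5 | 13 | 24 | 40 | 60 | 86 | 119 | 159 |

Table 1. Complex case: earlier bounds and the exact limit of generic uniqueness.

The underlying variety is the Segre–Veronese embedding of $\mathbb P^{J-1}\times\mathbb P^{J-1}$ in bidegree $(2,2)$. It is known to be defective for $J\leqslant4$, and the conjecture of Abo and Brambilla [5] predicts that it is not defective for larger $J$. Non-defectivity has been proved when all degrees are at least 3 [6, 7], which excludes the quadricovariance. To our knowledge, the best general result that applies to (2) is that of Taveira Blomenhofer and Casarotti [8, Theor. 4.8]. It gives uniqueness for $R\leqslant r_J-2J$, and leaves $2J$ values undecided. Even complete non-defectivity would give only $R\leqslant r_J-1$ through the criterion of [9]. For the last value we also control the singularities of the interpolating forms.

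Section 2 translates the problem into polynomial interpolation, and Section 3 proves three auxiliary results. Section 4 treats small arrays. Five sensors, where the induction starts, are handled by means of the 25 shifts and modulations of one vector.

Section 5 contains the induction on $J$. It adapts the differential Horace method of [3] to a subvariety of codimension two, so that the symmetry between a mixing vector and its conjugate can be used. (Horace arguments that keep track of singularities also appear in [13].) Section 6 derives the bound and shows that it cannot be improved.

## 2. SINGULAR FORMS

Let $\mathcal P_J$ be the $D_J$-dimensional space of forms $f(x,y)$ of bidegree $(2,2)$ in $x,y\in\mathbb C^J$. The tensor (2) represents the functional $f\mapsto\sum_r\kappa_rf(M_r,M_r^*)$. We study more generally the sums

$$f\mapsto\sum_{r=1}^R\lambda_rf(x^r,y^r),\tag{4}$$

in which $\lambda_r,x^r,y^r$ are complex and unrelated. *General* means outside a proper algebraic subset. A nonzero polynomial in the $(\lambda_r,x^r,y^r)$ is nonzero at almost all $(\kappa_r,M_r,M_r^*)$. Hence uniqueness of a general sum (4) implies generic uniqueness of (2).

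A form is *singular* at a point of $\mathbb P^{a-1}\times\mathbb P^{b-1}$ if its gradient vanishes there. This amounts to $a+b-1$ linear conditions. We call points *independent*, for a given bidegree, if all their singularity conditions are linearly independent. A singular point is a *node* if the Hessian in an affine chart is invertible.

We use four known facts.

* **(F1)** The differential of the map that adds $R$ terms has rank equal to the number of conditions that singularity at the $R$ points imposes on $\mathcal P_J$ (Terracini's lemma). By complexification, the same holds for the real differential of (2).
* **(F2)** If $R(2J-1)<D_J$, and a general form singular at $R$ general points has a node at each of them, then a general sum (4) is unique [10].
* **(F3)** If $R+1$ general points are independent, then a general sum (4) of $R$ terms is unique. This is [9, Theor. 1.5], whose hypothesis on the Gauss map holds for every smooth nonlinear variety.
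* **(F4)** A general point of $\mathbb P^{11}$ lies in the span of exactly two sets of six points of a given elliptic normal curve of degree 12 [10].

In (F2), one node suffices. Indeed, the pairs consisting of $R$ general points and a form singular at them make up an irreducible family, which is invariant under permutation of the points.

We also use *semicontinuity* in the following form. Let a homogeneous linear system depend polynomially on a point of an irreducible variety. If its kernel has the least possible dimension at one point, then it has this dimension nearby, and every solution deforms to nearby solutions. Open properties of solutions, such as having a node, therefore persist at a general point.

## 3. INTERPOLATION

The first result says when a form remains general after it has been required to vanish at general points.

**Theorem 1.** Let $\Pi$ be a product of projective spaces. Let each element of a finite-dimensional space $E$ determine, linearly, $\rho$ forms of fixed multidegrees on $\Pi$. Suppose that vanishing at $t$ general points imposes $\rho t$ conditions on $E$. Suppose also that some element vanishing at these points has a zero set of codimension $\rho$ at one of them. Then any given nonempty Zariski open subset of $E$ contains an element that vanishes at $t$ general points.

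*Proof:* Let $Z$ consist of the tuples $(f,p_1,\dots,p_t)$ such that the $p_i$ impose $\rho t$ conditions and $f$ vanishes at them. This is an irreducible variety of dimension $\dim E+t(\dim\Pi-\rho)$.

The condition that the zero set of $f$ has codimension $\rho$ at $p_i$ is open on $Z$. It holds somewhere for one $i$, so by symmetry it holds for all $i$ at a general point of $Z$. There the fibre of $Z\to E$ has dimension at most $t(\dim\Pi-\rho)$. Thus $Z\to E$ is dominant, and the preimage of the given open set is dense in $Z$. ■

General points always impose as many vanishing conditions as possible on a space of single forms. For pairs of forms this can fail, and we need a criterion. The exchange of points in its proof is borrowed from the stationarity arguments of Ådlandsvik and Nenashev, as presented in [8].

**Theorem 2.** Let $G$ be a $\gamma$-dimensional space of pairs $(g_1,g_2)$ of bidegrees $(1,2)$ and $(2,1)$ on $\mathbb P^{n-1}\times\mathbb P^{n-1}$. Suppose that its subspaces $\{g_1=0\}$ and $\{g_2=0\}$ have dimension at most $\gamma/2$, and let $s\geqslant n^2$. Then the pairs vanishing at $s$ general points form a space of dimension $\max(0,\gamma-2s)$. If $\gamma>2s$, this space meets any given nonempty Zariski open subset of $G$.

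*Proof:* Let $G^\lambda$ be the subspace of pairs with a given ratio $g_1:g_2=\lambda$. If $\lambda=\alpha:\beta$ with $\alpha,\beta$ nonzero and coprime, its elements are of the form $h\cdot(\alpha,\beta)$, where $h$ has a fixed bidegree at most $(1,1)$. Its dimension is then at most $n^2$. Hence $\dim G^\lambda\leqslant\max(s,\gamma/2)$ for all $\lambda$.

Let $G_t$ be the subspace vanishing at the first $t$ points. As long as $G_t$ contains pairs with different ratios, the next point imposes two conditions. Suppose that this first fails at some $t<s$. If $\dim G_t\leqslant1$, then $G_s=0$ and we are done.

Otherwise $G_{t+1}\neq0$, and $G_{t+1}$ is contained in the space belonging to any $t$ of the $t+1$ points. The common ratio $\lambda$ of $G_t$ is therefore unchanged when one point is exchanged for another general point. After $t$ exchanges we see that $\lambda$ does not depend on the points. So $G_s$ is cut out of the fixed space $G^\lambda$ by $s$ general points, and

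$$\dim G_s=\max(0,\dim G^\lambda-s)\leqslant\max(0,\gamma-2s).$$

The reverse inequality is trivial.

Now let $\gamma>2s$. The subspaces of $G_s$ with $g_1=0$ or $g_2=0$ have dimension at most $\gamma/2-s<\dim G_s$. Hence some pair in $G_s$ has two nonzero components. Their greatest common divisor has bidegree at most $(1,1)$, so it cannot vanish at all $s\geqslant n^2$ general points. At a point where it does not vanish, the zero set of the pair has codimension 2. Theor. 1 now applies. ■

Next we consider bidegree $(1,2)$. For general points, independence in the formats below is known [12]. We also need a special position and a node, and obtain them with the splitting technique of [11]. Put

$$\nu=\Big\lfloor\frac{J-1}2\Big\rfloor,\qquad\psi(\mu)=\mu+\Big\lfloor\frac\mu2\Big\rfloor(J-1-\mu)+\binom{J-\mu}2.$$

For $0\leqslant\mu\leqslant J-2$ we have $\psi(\mu+1)-\psi(\mu)\leqslant-\lfloor\mu/2\rfloor\leqslant0$.

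**Theorem 3.** Suppose that, for some $1\leqslant\mu_0\leqslant J-2$,

$$J\leqslant u\leqslant\min\big(\nu\mu_0+J-2\nu,\ \psi(\mu_0)\big).\tag{5}$$

Consider the forms $g=\sum_{i=1}^Jv_iA_i(w)$, with $A_i$ quadratic in $w\in\mathbb C^b$ and $b\in\{J-1,J\}$. There exist $u$ independent points $(v^j,w^j)$, of which all but the first lie on $v_J=0$. If $b=J$, some form singular at these points has a node at the first.

*Proof:* Split $\{1,\dots,J\}$ into $\nu$ pairs and $J-2\nu$ singletons, one of which is $\{J\}$. Assign the first point to $\{J\}$, one point to the other singleton if there is one, and at most $\mu_0$ points to each pair. Take $v^j$ general among the vectors supported on its block, and take the $w^j$ general.

Singularity at $(v^j,w^j)$ means that $A_i(w^j)=0$ for all $i$, and that $\sum_iv_i^j\nabla A_i(w^j)=0$. These conditions decouple over the blocks.

Consider a pair that owns $\mu$ points, and choose coordinates in which their $w$-parts are $e_1,\dots,e_\mu$. Put $w''=(w_{\mu+1},\dots,w_b)$. The conditions at these points say that the two quadrics of the block have the form

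$$\sum_{j\leqslant\mu}c_j\,w_j\,\ell_j(w'')+\big(B(w''),B'(w'')\big).\tag{6}$$

Here $c_j\in\mathbb C^2$ spans the annihilator of the corresponding $v$-part, the $\ell_j$ are arbitrary linear forms, and $B,B'$ are arbitrary quadrics. This space has dimension $(b-\mu)(b+1)$, so the $\mu(b+1)$ conditions are independent.

It remains to impose vanishing at the other $u-\mu$ points. We regard this as a linear system in $(\ell_j,B,B')$ with parameters $c_j$. By semicontinuity we may set $\lfloor\mu/2\rfloor$ of the $c_j$ equal to $(1,0)$ and the others equal to $(0,1)$. Each $A_i$ then ranges separately over a space

$$S_i=\mathrm{span}\{w_jw_l:\ j\notin\Sigma_i,\ l>\mu\},$$

where $\Sigma_i\subset\{1,\dots,\mu\}$ has $\mu-\alpha$ elements and $\alpha\geqslant\lfloor\mu/2\rfloor$. A singleton has the same description with $\mu=1$ and $\alpha=0$. The dimension of $S_i$ is $\sigma_b=\alpha(b-\mu)+\binom{b-\mu+1}2$, and

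$$\sigma_J\geqslant\sigma_{J-1}\geqslant\psi(\mu)-\mu\geqslant u-\mu.$$

The remaining conditions are therefore independent.

Now let $b=J$ and $i<J$. The gradient at the general point $w^1$ maps $S_i$ onto the covectors that annihilate the points indexed by $\Sigma_i$; the multiples of $w_b$ already suffice for this. The kernel has dimension $\sigma_J-(J-\mu+\alpha)=\sigma_{J-1}\geqslant u-\mu$. We can thus make $A_i$ vanish at the other points without changing its gradient at $w^1$. Consequently $\nabla A_i(w^1)$ can be any element of

$$L_i=\{\text{covectors annihilating }w^1\text{ and the points indexed by }\Sigma_i\}.$$

For different $i$ these sets of points are disjoint, and each has at most $\lceil\mu_0/2\rceil$ elements. Since $1+2\lceil\mu_0/2\rceil\leqslant J$, every $L_i$ is nonzero, and any two of them span the $(J-1)$-dimensional annihilator of $w^1$.

By Rado's theorem [14], subspaces have linearly independent representatives if any $k$ of them span at least $k$ dimensions, for every $k$. So we can choose $\nabla A_1(w^1),\dots,\nabla A_{J-1}(w^1)$ independent. In an affine chart with $v_J=1$, the Hessian of $g$ at $(e_J,w^1)$ then has a zero $vv$-block and an invertible $vw$-block. It is therefore invertible. ■

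## 4. SMALL ARRAYS

**Theorem 4.** The hypothesis of (F2) holds for $(J,R)=(3,5)$ and $(4,13)$.

*Proof:* Consider bidegree $(2,2)$ in the format $(a,b)$, that is, on $\mathbb P^{a-1}\times\mathbb P^{b-1}$. Suppose that $s\leqslant(a-2)\binom b2$ general points are independent in the format $(a-1,b)$. We claim that $s+b$ general points are independent in the format $(a,b)$.

Put $s$ points on $x_a=0$, and choose coordinates in which the other $b$ general points are $(x^j,e_j)$. The first $s$ points impose $s(a+b-2)$ conditions on the restriction to $x_a=0$. For a form $x_ag$ in the kernel of this restriction, singularity at the last $b$ points means that

$$g=\sum_{j<l}\ell_{jl}(x)\,y_jy_l,\qquad\ell_{jl}(x^j)=\ell_{jl}(x^l)=0,$$

with $\ell_{jl}$ linear. These $g$ form a space of dimension $(a-2)\binom b2=a\binom{b+1}2-b(a+b-1)$. No nonzero element of it is divisible by $x_a$. So the $s$ remaining conditions, that $g$ vanish at the first $s$ points, are independent. This proves the claim.

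If $a=b\geqslant3$, a general such $g$ has a node at $(x^1,e_1)$. Indeed, in the basis $x^1,\dots,x^b$, the mixed block of its Hessian is an arbitrary matrix of order $b-1$ with zero diagonal. When $s<(a-2)\binom b2$, Theor. 1 preserves this node.

Starting from $s=0$, and exchanging the factors where needed, we obtain $2,3,6,9,13$ independent points in the formats $(2,2),(3,2),(3,3),(4,3),(4,4)$. The last step has $s=9<12$ and so yields a node. In the format $(3,3)$, the choice $s=2<3$ yields five points and a node. ■

For $J=5$ we take indices in $\mathbb Z_5$ and put $\omega=\exp(2\pi\sqrt{-1}/5)$. The shift $(x_k,y_k)\mapsto(x_{k+1},y_{k+1})$ and the modulation $(x_k,y_k)\mapsto(\omega^kx_k,\omega^{-k}y_k)$ generate an action of $\mathbb Z_5^2$ on $\mathbb P^4\times\mathbb P^4$ and on $\mathcal P_5$.

**Theorem 5.** The 25 points of a general orbit are independent.

*Proof:* Since $25\cdot9=D_5$, we must show that no nonzero form is singular on the orbit. The space of such forms is invariant, so it suffices to consider joint eigenvectors of the group. Put

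$$F_{ij}=\sum_{k\in\mathbb Z_5}x_{k+i}\,x_{k-i}\,y_{k+j}\,y_{k-j},\qquad i,j\in\{0,1,2\}.\tag{7}$$

Every unordered pair of indices can be written uniquely as $\{k+i,k-i\}$ with $i\in\{0,1,2\}$. Hence the 25 substitutions $y_k\mapsto\omega^{\beta k}y_{k+\alpha}$ turn the nine forms (7) into bases of the 25 eigenspaces. It therefore suffices to show that the gradients of the $F_{ij}$ are linearly independent at one point, and hence at a general point.

Take $x=(1,1,0,0,1)$ and $y=(0,2,0,1,1)$, and suppose that $\sum c_{ij}F_{ij}$ is singular there. Differentiation gives

$$\begin{array}{ll}
x_0:\ 4c_{01}+c_{20}+2c_{21}=0,&y_0:\ c_{01}+3c_{22}=0,\\
x_1:\ 8c_{00}+2c_{02}+2c_{11}+c_{20}=0,\quad&y_1:\ 4c_{00}+c_{01}+c_{11}+c_{21}=0,\\
x_2:\ 5c_{10}+c_{12}+c_{20}=0,&y_2:\ 3c_{02}+c_{12}+c_{21}=0,\\
x_3:\ c_{10}+2c_{11}+4c_{20}+c_{22}=0,&y_3:\ c_{02}+2c_{20}+2c_{21}=0,\\
x_4:\ c_{00}+c_{11}+c_{21}=0.
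\end{array}$$

Let $c_{00}=a$ and $c_{21}=b$. Equations $x_4,y_1,x_0,y_3$ give

$$c_{11}=-a-b,\quad c_{01}=-3a,\quad c_{20}=12a-2b,\quad c_{02}=2b-24a.$$

Equation $x_1$ becomes $-30a=0$. Then $y_0$ and $y_2$ give $c_{22}=0$ and $c_{12}=-7b$. Finally, $x_2$ and $x_3$ give $5c_{10}=9b$ and $c_{10}=10b$. Hence $b=0$, and all $c_{ij}$ vanish. ■

## 5. ADDING A SENSOR

In this section $J\geqslant6$, and

$$n=J-1,\quad s=r_n,\quad\varepsilon=\varepsilon_n,\quad K=r_J+1-s,\quad u=\lceil K/2\rceil.$$

We have $s\geqslant n^2$, because $(n+1)^2\geqslant4(2n-1)$ for $n\geqslant5$. We will also need (5) and

$$K-\varepsilon\geqslant2J,\qquad\varepsilon<K-u,\qquad4u\leqslant J^2-J+2.\tag{8}$$

For $J\leqslant10$ these can be read from Table 2.

| $J$ | $\varepsilon$ | $K$ | $u$ | $\mu_0$ | $\nu\mu_0+J-2\nu$ | $\psi(\mu_0)$ |
|---|---|---|---|---|---|---|
| 6 | 0 | 16 | 8 | 3 | 8 | 8 |
| 7 | 1 | 21 | 11 | 4 | 13 | 11 |
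| 8 | 4 | 27 | 14 | 4 | 14 | 16 |
| 9 | 6 | 34 | 17 | 4 | 17 | 22 |
| 10 | 2 | 41 | 21 | 5 | 22 | 23 |

Table 2. Parameters of the first induction steps.

For $J\geqslant11$, put $\theta=3J^2/8+J/4$. Polynomial division gives

$$\frac{D_J}{2J-1}-\frac{D_n}{2J-3}=\theta+\frac3{32}-\frac9{32(2J-1)(2J-3)}.$$

As $8\theta$ is an integer, it follows that $4J<\theta<K\leqslant\theta+2$. Hence $u\leqslant(\theta+3)/2\leqslant(J-1)^2/4+1$. Together with $\varepsilon\leqslant2J-4$, this gives (8). For $\mu_0=\lfloor J/2\rfloor$, both arguments of the minimum in (5) are at least $(J-1)^2/4+1$; for the second, use $\psi(\mu)\geqslant\mu+(J-1-\mu)(J-1)/2$. So (5) holds as well.

Write $x=(x',x_J)$ and $y=(y',y_J)$, and let $\Pi=\{x_J=y_J=0\}$. Then $\mathcal P_J=\mathcal P_n\oplus\mathcal I$, where $\mathcal I$ consists of the forms

$$\varphi=x_J\,g_1(x',y')+y_J\,g_2(x',y')+(\text{terms of degree}\geqslant2\text{ in }x_J,y_J).\tag{9}$$

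Let $R\in\{r_J,r_J+1\}$ and $k=R-s-\varepsilon$. Choose points $z_1,\dots,z_k$ in $\mathbb P^{J-1}\times\mathbb P^{J-1}$, points $q_1,\dots,q_\varepsilon$ of $\Pi$ with fixed coordinate vectors, and directions $(\xi_j,\eta_j)\neq0$. Let $G$ be the space of all $\varphi\in\mathcal I$ that are singular at the $z_i$ and satisfy

$$g_1(q_j)=g_2(q_j)=0,\qquad\xi_j\nabla g_1(q_j)+\eta_j\nabla g_2(q_j)=0.\tag{10}$$

By Euler's relations, (10) amounts to at most $2J-2$ conditions for each $j$. Since $D_n=s(2J-3)+\varepsilon$, the dimension of $G$ is at least

$$\gamma=D_J-D_n-k(2J-1)-\varepsilon(2J-2)=D_J-R(2J-1)+2s.$$

**Theorem 6.** For general points and directions, $\dim G=\gamma$. The map $\varphi\mapsto(g_1,g_2)$ is injective on $G$, and its image satisfies the hypothesis of Theor. 2. If $R=r_J$, some element of $G$ has a node at $z_1$.

*Proof:* For the dimension and the node we may specialize. Keep $z_1,\dots,z_u$ general, take the other $z_i$ general on $x_J=0$, and set $(\xi_j,\eta_j)=(0,1)$. Including the $q_j$, there are now $t=k+\varepsilon-u$ points on $x_J=0$. We have $\varepsilon\leqslant t\leqslant u$ and $\varepsilon<u$ by (8), and $t<u$ if $R=r_J$.

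The restriction of $\varphi$ to $x_J=0$ is $y_Jh(x',y)$, where $h$ is an arbitrary form of bidegree $(2,1)$, and $g_2=h|_\Pi$. At each of the $t$ points, all conditions but one involve only $h$, and are among the conditions for $h$ to be singular. The exception is $\partial\varphi/\partial x_J=0$. We apply Theor. 3 with $(v,w)=(y,x')$. It allows $\varepsilon\leqslant u-1$ of the points to lie on $y_J=0$, so the conditions on $h$ are independent.

It remains to show that the other conditions are independent on the kernel of the restriction. This kernel consists of the forms $\varphi=x_Jg$ with $g$ of bidegree $(1,2)$. The conditions say that $g$ is singular at $z_1,\dots,z_u$ and vanishes at the $t$ points.

Let $E$ be the space of all $g$ singular at $z_1,\dots,z_u$. By Theor. 3 with $b=J$, it has dimension $J^2(J+1)/2-u(2J-1)$, and its general element has a node at $z_1$. No nonzero element of $E$ is divisible by $x_J$, since a quadric in $y$ that is singular at $u\geqslant J$ general points is zero. An element vanishing on $\Pi$ restricts on $x_J=0$ to $y_J$ times a bilinear form, and such restrictions span at most $J(J-1)$ dimensions. Hence, by (8),

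$$\dim E|_\Pi\geqslant\tfrac12J(J^2-J+2)-u(2J-1)\geqslant u.$$

So $t$ general points of $\Pi$ impose $t$ conditions on $E$. If $t<u$, Theor. 1 gives an element that vanishes at them and has a node at $z_1$. Both properties persist when $t-\varepsilon$ of the points move off $\Pi$ within $x_J=0$. This proves the assertions on the dimension and on the node.

Return to general data. If $g_1=g_2=0$, then in the chart $x_J=y_J=1$ the form $\varphi$ is a polynomial of degree at most 2 in $2J-2$ variables. By (8) it is singular at $k\geqslant2J-1$ general points, so it is zero. This proves injectivity.

Finally, exchanging $x$ and $y$ preserves the family of all data and exchanges $g_1$ and $g_2$. For general data, the subspaces $\{g_1=0\}$ and $\{g_2=0\}$ of $G$ thus have the same dimension. They meet only in zero, so this dimension is at most $\gamma/2$. ■

**Theorem 7.** For $J\geqslant5$ and every $R$, singularity at $R$ general points imposes $\min(D_J,R(2J-1))$ conditions on $\mathcal P_J$. For $J\geqslant6$ and $R=r_J$, the hypothesis of (F2) holds.

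*Proof:* The case $J=5$ follows from Theor. 5. Let $J\geqslant6$, and assume the first assertion for $n=J-1$. It suffices to treat $R\in\{r_J,r_J+1\}$.

Take general data as above, and general points $p_1,\dots,p_s\in\Pi$. For $\tau\neq0$, let $q_j(\tau)$ be obtained from $q_j$ by setting $(x_J,y_J)=\tau^2(\xi_j,\eta_j)$. Write $f=\tau^3f_0+\varphi$, with $f_0\in\mathcal P_n$ and $\varphi\in\mathcal I$. We require $f$ to be singular at the $R$ points $p_i$, $z_i$ and $q_j(\tau)$.

At $p_i$, this means that $f_0$ is singular and that $g_1=g_2=0$. At $z_i$, it means that $\nabla\varphi+\tau^3\nabla f_0=0$. At $q_j(\tau)$, it is equivalent to the vanishing of

$$\begin{aligned}
\partial_{x_J}f&=g_1(q_j)+O(\tau^2),\\
\partial_{y_J}f&=g_2(q_j)+O(\tau^2),\\
\tau^{-2}\nabla_{x',y'}f&=\xi_j\nabla g_1(q_j)+\eta_j\nabla g_2(q_j)+O(\tau),\\
\tau^{-3}(f-x_J\partial_{x_J}f-y_J\partial_{y_J}f)&=f_0(q_j)+O(\tau).
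\end{aligned}$$

Altogether this is a linear system in $(f_0,\varphi)$ whose coefficients are polynomials in $\tau$. At $\tau=0$ it decouples.

The form $f_0$ is then singular at $s$ general points and vanishes at $\varepsilon$ more. By the induction hypothesis and (3), $f_0=0$. The form $\varphi$ lies in $G$, and its pair $(g_1,g_2)$ vanishes at the $p_i$. By Theors. 6 and 2, the solutions form a space of dimension

$$\max(0,\gamma-2s)=\max(0,D_J-R(2J-1)).$$

This is the least possible dimension. If $R=r_J$, then $\gamma-2s=\varepsilon_J>0$, and the same theorems provide a solution with a node at $z_1$. By semicontinuity, both conclusions hold for small $\tau\neq0$, and then for $R$ general points. ■

## 6. THE NUMBER OF SOURCES

**Theorem 8.** Let $R_{\max}=2,5,13,24$ for $J=2,3,4,5$, and let $R_{\max}=r_J$ for $J\geqslant6$. If $R\leqslant R_{\max}$, then (2) is generically unique. If $R>R_{\max}$, it is not, even when all kurtoses are required to be positive. More precisely:

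1. for $(J,R)=(3,6)$, a generic mixture with positive kurtoses has exactly two decompositions, both positive;
2. for $(J,R)=(5,25)$, a nonempty open set of mixtures has at least two positive decompositions;
3. in all other cases with $R>R_{\max}$, a generic mixture has infinitely many decompositions with the same kurtosis signs.

*Proof:* Uniqueness of a sum implies uniqueness of its partial sums, so for the first assertion we may take $R=R_{\max}$. For $J\geqslant6$ we use Theor. 7 and (F2). For $J=5$ we use Theor. 5 and (F3). For $J=3,4$ we use Theor. 4 and (F2).

Let $\mathbf C^Y$ be the matrix with entries (2), rows $(i,j)$ and columns $(k,l)$. For $J=R=2$, its range is generically a pencil of $(2\times2)$ matrices with exactly two rank-1 directions. These determine the two terms.

*Case 1.* The range of $\mathbf C^Y$ is a general $\mathbb P^5$ in the space $\mathbb P^8$ of $(3\times3)$ matrices. It meets the variety of rank-1 matrices in an elliptic normal sextic. Since $\mathbf C^Y$ has rank 6, every decomposition (4) with at most six terms uses six points of this curve. Forms of bidegree $(2,2)$ embed the curve as an elliptic normal curve of degree 12. By (F4) there are exactly two decompositions of the form (4). (Elliptic curves cause the exceptions in [4] in the same way.)

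The involution $(\lambda,x,y)\mapsto(\lambda^*,y^*,x^*)$ fixes $\mathcal C^Y$ and the given decomposition, so it permutes the terms of the second one. Thus $\mathbf C^Y=\mathbf U\mathbf P\mathbf U^H$, where $\mathbf U$ has the six independent columns $x^r\otimes y^r$ of the second decomposition, and $\mathbf P$ has the nonzero pattern of this permutation. As $\mathbf C^Y$ is positive semidefinite, $\mathbf P$ is positive definite, and hence diagonal. So the second decomposition is also of the form (2), with positive kurtoses.

*Case 2.* Let the columns of $\mathbf M$ be the 25 shifts and modulations of a generic vector $M\in\mathbb C^5$, and let all $\kappa_r=1$. As a functional on $\mathcal P_5$, the cumulant vanishes on all nontrivial eigenspaces of $\mathbb Z_5^2$. It is therefore determined by the nine values $F_{ij}(M,M^*)$.

The reversal $m_k\mapsto m_{-k}$ preserves these values. It changes the orbit, because reversing five distinct moduli is not a cyclic shift. By Theor. 5 and (F1), the map from terms to cumulants is a local diffeomorphism at both decompositions. All nearby cumulants thus have two different positive decompositions.

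*Case 3.* It suffices to show that the differential in (F1) has generic rank less than $R(2J-1)$. The constant rank theorem then gives a fibre of positive dimension through a generic decomposition. The inequality is clear if $R(2J-1)>D_J$.

This leaves the known defective cases $(J,R)=(2,3),(3,7),(4,14)$; see [5]. Here $1,2,2$ independent bilinear forms, respectively, vanish at the $R$ points. Their products give $1,3,3$ independent singular forms. The rank is therefore at most $8,33,97$, whereas $R(2J-1)=9,35,98$. ■

**Remark 1.** For positive kurtoses, Algorithm 3 of [1] factors $\mathbf C^Y=\mathbf H\mathbf H^H$, where the columns of $\mathbf H$ are independent and represent Hermitian matrices. It then seeks a real matrix $\mathbf Q$, with orthonormal rows and $R$ columns, such that the columns of $\mathbf H\mathbf Q$ represent matrices of rank at most 1. Up to the order and signs of the columns, its exact solutions are the positive decompositions (2) with at most $R$ terms. Hence its equations generically determine the mixing vectors, up to order and scale, if and only if $R\leqslant R_{\max}$. The whole range $R\leqslant J^2$ is admissible precisely when $J\geqslant6$. This says nothing about the convergence of the Jacobi iteration.

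**Remark 2.** By Theor. 7, the generic rank for the sums (4) is $\lceil D_J/(2J-1)\rceil$ when $J\geqslant5$. By (F1), this is also the least $R$ for which the tensors (2) fill a set with nonempty interior.

## 7. CONCLUSION

With $J\geqslant5$ sensors, the complex quadricovariance generically identifies $R$ sources exactly when they have fewer parameters than the tensor, that is, when $R(2J-1)<J^2(J+1)^2/4$. With 2, 3 and 4 sensors the limits are 2, 5 and 13. Thus the quadratic bounds of [1] can be raised to about $J^3/8$ as far as generic uniqueness is concerned, and no method that uses only this cumulant can identify generic mixtures beyond $R_{\max}$. We have not addressed efficient computation near this limit, nor the Abo–Brambilla conjecture for factors of unequal dimension.
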